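\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The Limits of Stationarity Tests]{The Limits of Stationarity Tests on a Single Path with Applications to Gaussian Fractionally Integrated Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shen and Wirjanto described a set $A$ of ``stationary'' paths and argued that tests cannot tell its members from typical paths of stationary processes. We measure how much evidence against stationarity one path can supply when size is controlled over all strictly stationary processes. For any given alternative, the problem is equivalent to testing that alternative against a randomly shifted copy of itself, up to constant factors in size, a small loss of power and a doubling of the sample. We then consider zero-mean Gaussian ARFIMA series started at time zero (type II), with a stable and invertible ARMA part and any real order $d$. The smallest size of a test with fixed power in $(0,1)$, based on $n$ observations, is $n^{-\gamma(d)+o(1)}$, where
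$$
\gamma(d)=\min\Big\{1,\ \frac12\Big(d^2-\frac{\sin^2\pi d}{\pi^2}\Big)\Big\}.
$$
One sequence of p-values attains this exponent without knowledge of the parameters. The paths lie in $A$ almost surely exactly when $d<1/2$, yet $\gamma$ is analytic at $1/2$ and positive for every $d\neq0$. In particular, the moving-window theorem of Shen and Wirjanto does not extend to growing samples.
\end{abstract}

\maketitle

\section{Motivation}

Most tests for stationarity are calibrated on a restricted class of stationary processes. The test of \cite{kpss} assumes short memory. \cite{bandi} use occupation times and work with recurrent Markov processes. The recent test of \cite{ouldhaye} allows long memory in a linear model, and separates orders of integration below $1/2$ from those at or above $1/2$. There are good reasons for such restrictions. \cite{cochrane} pointed out that stationary and unit root processes can be arbitrarily close in finite samples, and \cite{muller} proved that $I(0)$ and $I(1)$ processes cannot be discriminated consistently when they are defined through a functional central limit theorem.

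\cite{shen} take the null hypothesis to consist of \emph{all} strictly stationary processes. They construct a set $A$ which contains almost every path of every such process. Their Theorem 4.1 says that a test of size $\alpha$, subject to a mild regularity condition, rejects with upper frequency at most $\alpha$ when it is moved along a path in $A$. They conclude that paths in $A$ are statistically indistinguishable from stationary ones, and their Example 4.5 asserts an analogous statement for samples of growing length.

How far can this conclusion be pushed? To make the question quantitative, fix an alternative and ask for the smallest size of a test which has, say, power $1/2$ against it. If $A$ marks the limit of what tests can see, this size should behave very differently according to whether the paths of the alternative lie in $A$. Two examples suggest otherwise. In both, the $Z_t$ are independent standard normal variables.

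\begin{example}\label{ex:walk}
Let $X_t=Z_0+\dots+Z_t$. The paths are not in $A$. For large $K$ the event $|X_t|\leq K$ is very likely at $t=0$, but its relative frequency among the first $n$ observations is only of order $n^{-1/2}$. We will see that the relative frequency of an event which occurred at time zero is a valid p-value under every stationary process.
\end{example}

\begin{example}\label{ex:diff}
Let $X_0=Z_0$ and $X_t=Z_t-Z_{t-1}$ for $t\geq1$. This differs from a stationary moving average in one term, and its paths are in $A$. The first $n$ partial sums started at time $0$ have an average of order $n^{-1/2}$. Started at a time $s\geq1$, they have an average close to $-Z_{s-1}$. Again there is an event which is likely at time zero and has frequency of order $n^{-1/2}$ afterwards.
\end{example}

Our first result shows that this way of testing is essentially the only one needed. For every alternative, a random shift of the alternative gives a lower bound on the size of all tests. A frequency test matches the bound up to a constant factor, with twice as many observations and slightly less power.

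Our main result evaluates the bound for zero-mean Gaussian ARFIMA series of order $d\in\mathbb R$, started at time zero and having a stable and invertible ARMA part. The optimal size is $n^{-\gamma(d)+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma(d)=\min\Big\{1,\frac{d^2-\omega(d)}2\Big\},\qquad \omega(d)=\frac{\sin^2\pi d}{\pi^2}.
\end{equation}
The two examples are the cases $d=\pm1$, so their exponent $1/2$ cannot be improved. The boundary of $A$ is at $d=1/2$, and nothing happens to $\gamma$ there.

Series started at time zero are known as type II fractional processes \citep{marinucci}. The closest earlier result about them that we know is in continuous time: \citet[Theorem 5.8]{picard} shows that the Riemann--Liouville process can be discriminated from fractional Brownian motion by its behaviour at small or large times. That is a comparison of two specified laws. To our knowledge, the optimal rate against the whole stationary class has not been determined before.

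Several ideas in the proofs come from elsewhere. Averaging a law over shifts goes back to \cite{krylov}, and rarely visited sets appear as obstructions to invariant measures in \cite{hajian}. The counting argument in Lemma \ref{l:count} is a relative of the one used by \cite{harris} to test independence. To find $\gamma$ we expand a likelihood ratio determinant in Schur functions. The resulting weights are those of the $z$-measures studied by \cite{borodin}, restricted to a rectangle. The constant $\omega(d)$ occurs in their gamma kernel, and $d^2$ is the exponent familiar from the Toeplitz determinants of \cite{fisher}. We derive the asymptotics that we need directly, for all real $d$.

Section 2 fixes the notation. Section 3 proves the bounds for a general alternative. Section 4 establishes \eqref{eq:gamma} and gives a counterexample to Example 4.5 of \cite{shen}.

\section{Basic Set-up}

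For a path $\mathbf x=(x_0,x_1,\dots)$ write $g_{k,s}(\mathbf x)=(x_s,\dots,x_{s+k-1})$ and $g_k=g_{k,0}$. The set $A$ of \cite{shen} consists of the paths with the following three properties. First, for each $k$, every open box in $\mathbb R^k$ is either never visited by the windows $g_{k,s}(\mathbf x)$ or is visited with a positive limiting frequency (\textbf{Property E}). Second, the limiting frequency of $(-K,K)$ tends to one as $K\to\infty$ (\textbf{Property T}). Third, the stationary process determined by these frequencies is ergodic.

Let $Q$ be the law of a time series $\mathbf X$. Denote the law of $g_{k,s}(\mathbf X)$ by $Q_{k,s}$, and put
$$
Q_k=Q_{k,0},\qquad \bar Q_{k,m}=\frac1m\sum_{s=0}^{m-1}Q_{k,s}.
$$
Let $\mathcal P_0$ be the set of all strictly stationary laws. A test with sample size $n$ is a measurable map $T:\mathbb R^n\to[0,1]$, giving the probability of rejection. Its \textbf{size} is $\sup_{P\in\mathcal P_0}\int T\,dP_n$ and its \textbf{power} is $\int T\,dQ_n$. A \textbf{p-value} is a statistic $p$ with values in $[0,1]$ such that $P(p\leq\alpha)\leq\alpha$ for all $P\in\mathcal P_0$ and $\alpha\in(0,1)$.

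For $\beta\in(0,1)$ let $\alpha_n(\beta)$ be the infimum of the sizes of tests with sample size $n$ and power at least $\beta$. Its counterpart for the simple null hypothesis $\bar Q_{k,m}$ is
$$
\bar\alpha_{k,m}(\beta)=\min\Big\{\int T\,d\bar Q_{k,m}:\int T\,dQ_k\geq\beta\Big\},
$$
which is given by the Neyman--Pearson lemma. With $D$ denoting relative entropy, we also set
$$
G_n=\inf_{P\in\mathcal P_0}D(Q_n\|P_n),\qquad D_{k,m}=D(Q_k\|\bar Q_{k,m}).
$$

For $z\in\mathbb C$ let $\eta_z(u)=(1-u)^{-z}=\sum_{j\geq0}h_j(z)u^j$. Let $\Psi(R,K)$ be the set of ratios $\psi=\theta/\phi$ of real polynomials of degree at most $R$, without zeros in the closed unit disc, such that $K^{-1}\leq|\psi|\leq K$ on that disc.

\begin{definition}\label{d:arfima}
Let $d\in\mathbb R$, let $\psi\in\Psi(R,K)$ for some $R$ and $K$, and write $f=\psi\eta_d=\sum_jf_ju^j$. The \textbf{Gaussian fractionally integrated series} of order $d$ with filter $f$ is
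$$
X_t=\sum_{j=0}^tf_jZ_{t-j},\qquad t\geq0,
$$
where the $Z_t$ are independent standard normal variables.
\end{definition}

The innovation variance is absorbed in $\psi$. The start at time zero is part of the definition. For $d<1/2$, letting the sum run to infinity would give a stationary process, against which power cannot exceed size.

\section{Bounds for Stationarity Tests under an Arbitrary Alternative}

The next theorem replaces the class $\mathcal P_0$ by a single distribution.

\begin{theorem}\label{t:general}
Let $Q$ be the law of any time series, let $k,m\in\mathbb N$, and put $n=k+m-1$. For $0<\epsilon<\beta<1$,
\begin{equation}\label{eq:size}
\alpha_k(\beta)\geq\frac mn\,\bar\alpha_{k,m}(\beta),\qquad
\alpha_n(\beta-\epsilon)\leq\frac1\epsilon\,\bar\alpha_{k,m}(\beta).
\end{equation}
Moreover,
\begin{equation}\label{eq:entropy}
G_k\leq D_{k,m}+\log\frac nm,\qquad G_n\geq D_{k,m}-1,
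\end{equation}
and the constant $1$ in the last inequality cannot be reduced.
\end{theorem}

For $m=k$ we have $n<2k$, which gives the equivalence described in Section 1. For $m=1$ we obtain
\begin{equation}\label{eq:floor}
\alpha_k(\beta)\geq\beta/k.
\end{equation}
Thus no alternative, however far from stationary, allows an exponent larger than one. The proof rests on two lemmas.

\begin{lemma}\label{l:period}
In the setting of Theorem \ref{t:general}, there is $P\in\mathcal P_0$ with $P_k\geq\frac mn\bar Q_{k,m}$.
\end{lemma}

\begin{proof}
Let $\mathbf X$ have law $Q$, and let $U$ be independent of $\mathbf X$ and uniform on $\{0,\dots,n-1\}$. The process $Y_t=X_{(t+U)\bmod n}$ is stationary. If $U=s<m$, then $g_k(\mathbf Y)=g_{k,s}(\mathbf X)$.
\end{proof}

When $Q$ is concentrated on one path, the lemma says that a test of size $\alpha$ rejects at most $\alpha(k+m-1)$ of the first $m$ windows of that path. The conclusion of Theorem 4.1 of \cite{shen} therefore holds for every real sequence, whether or not it is in $A$. This is why that theorem is compatible with the results of Section 4.

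\begin{lemma}\label{l:count}
Let $\{V_s\}$ be a non-negative stationary sequence, and let $w:[0,\infty)\to[0,\infty)$ be non-increasing. Then
$$
E\Big[V_0\,w\Big(\frac1m\sum_{s=0}^{m-1}V_s\Big)\Big]\leq\int_0^\infty w(t)\,dt.
$$
\end{lemma}

\begin{proof}
Put $t_j=\frac1m\sum_{s=j}^{m-1}V_s$, with $t_m=0$. Since $w$ is non-increasing,
$$
\frac1m\sum_{j=0}^{m-1}V_j\,w\Big(\frac1m\sum_{s=j}^{j+m-1}V_s\Big)\leq\sum_{j=0}^{m-1}(t_j-t_{j+1})w(t_j)\leq\int_0^\infty w(t)\,dt.
$$
The $m$ summands on the left have the same expectation.
\end{proof}

For a Borel set $B\subseteq\mathbb R^k$ define
\begin{equation}\label{eq:pB}
p_B(\mathbf x)=\begin{cases}\frac1m\sum_{s=0}^{m-1}\mathbf 1_B(g_{k,s}(\mathbf x)),&g_k(\mathbf x)\in B,\\ 1,&\text{otherwise}.\end{cases}
\end{equation}
Lemma \ref{l:count} with $w=\mathbf 1_{[0,\alpha]}$ shows that $p_B$ is a p-value. This is a finite-sample form of Property E.

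\begin{proof}[Proof of Theorem \ref{t:general}]
The first inequalities in \eqref{eq:size} and \eqref{eq:entropy} follow from Lemma \ref{l:period}.

Let $T$ attain $\bar\alpha_{k,m}(\beta)$, and put $\alpha=\bar\alpha_{k,m}(\beta)/\epsilon>0$. Let $V_s=T\circ g_{k,s}$ and $\bar V=\frac1m\sum_{s<m}V_s$. The test $V_0\mathbf 1_{\{\bar V\leq\alpha\}}$ has sample size $n$, and its size is at most $\alpha$ by Lemma \ref{l:count}. Since $E_Q\bar V=\bar\alpha_{k,m}(\beta)$, Markov's inequality gives $Q(\bar V>\alpha)\leq\epsilon$. The power is therefore at least $\beta-\epsilon$.

Next let $\Lambda=dQ_k/d\bar Q_{k,m}$, which we may take to be bounded by $m$. Use $V_s=\Lambda\circ g_{k,s}$ instead, and put $W=V_0e^{-\bar V}$. Lemma \ref{l:count} gives $E_PW\leq1$ for every $P\in\mathcal P_0$, while $E_Q\bar V=\int\Lambda\,d\bar Q_{k,m}=1$. By Jensen's inequality,
$$
D(Q_n\|P_n)\geq E_Q\log W-\log E_PW\geq D_{k,m}-1.
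$$

For sharpness, take $X_t=U+t$ with $U$ uniform on $\{1,\dots,r\}$, and let $k=1$ and $m\geq r$. Then $\bar Q_{1,m}(\{j\})=j/(rm)$ for $1\leq j\leq r$, so $D_{1,m}=\log m-r^{-1}\log r!$. The stationary process which cycles through $1,\dots,r+m-1$ shows that $G_m\leq\log((r+m-1)/r)$. Hence
$$
\liminf_{m\to\infty}(D_{1,m}-G_m)\geq\log r-r^{-1}\log r!,
$$
and the right side tends to $1$ as $r\to\infty$.
\end{proof}

\section{Results of Stationarity Tests Applied to Fractionally Integrated Series}

We first locate the paths of these series relative to $A$.

\begin{proposition}\label{p:A}
Let $\mathbf X$ be as in Definition \ref{d:arfima}. Almost surely, $\mathbf X\in A$ if $d<1/2$, and $\mathbf X\notin A$ if $d\geq1/2$.
\end{proposition}

\begin{proof}
The coefficients of $\psi$ decay geometrically, so $f_j=O(j^{d-1})$. Let $d<1/2$ and extend $\{Z_t\}$ to negative times. The process $Y_t=\sum_{j\geq0}f_jZ_{t-j}$ is stationary and ergodic, and its finite-dimensional laws are non-degenerate Gaussian. The normal variable $Y_t-X_t$ has variance $O(t^{2d-1})$, so it tends to zero almost surely by the Borel--Cantelli lemma. Thus, almost surely and for all $k$, the empirical laws of the windows $g_{k,s}(\mathbf X)$ converge weakly to the law of $g_k(\mathbf Y)$. Under that law each non-empty open box has positive probability and a null boundary. All three properties of $A$ follow.

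If $d\geq1/2$, the coefficients of $\eta_d=f/\psi$ are not square summable, and hence neither are those of $f$. Then $\operatorname{Var}X_t\to\infty$. By Fatou's lemma, every bounded interval almost surely has lower frequency zero, so Property T fails.
\end{proof}

\begin{theorem}\label{t:main}
There is a single sequence of p-values $p_n$, with $p_n$ depending on the first $n$ observations, such that the following holds for every $d\in\mathbb R$ and every series $\mathbf X$ of order $d$ as in Definition \ref{d:arfima}.
\begin{enumerate}
\item Any tests with sample sizes $n$ whose powers against $\mathbf X$ are bounded away from zero have sizes at least $n^{-\gamma(d)-o(1)}$.
\item $\log p_n(\mathbf X)/\log n\to-\gamma(d)$ in probability.
\end{enumerate}
In particular, $\alpha_n(\beta)=n^{-\gamma(d)+o(1)}$ for every $\beta\in(0,1)$.
\end{theorem}

The function $\gamma$ is even, and $\gamma(d)\sim\pi^2d^4/6$ as $d\to0$. It increases through $\gamma(1/2)\approx0.074$ and $\gamma(1)=1/2$, and reaches $1$ at $d_*\approx1.449$. The points $\pm d_*$ are its only singularities. For $d\leq-d_*$, almost all paths belong to $A$ and yet, by \eqref{eq:floor}, the exponent is the largest that any alternative can have. The theorem concerns exponents only; the $o(1)$ terms in our proof decay slowly.

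We begin with the likelihood ratios of the shifted windows. For a power series $f$ with $f_0\neq0$, let $L_k(f)$ be the $k\times k$ lower triangular matrix with entries $f_{i-j}$. Then $L_k(f\tilde f)=L_k(f)L_k(\tilde f)$. Define
$$
H_{k,s}(f)=L_k(f)^{-1}\,(f_{i+j+1})_{0\leq i<k,\ 0\leq j<s}.
$$
This is the upper left $k\times s$ corner of an infinite matrix $H(f)$, whose generating function is
\begin{equation}\label{eq:gf}
\sum_{i,j\geq0}H(f)_{ij}u^iv^j=\frac{f(v)/f(u)-1}{v-u}.
\end{equation}
For a matrix $H$ with singular values $\sigma_1\geq\sigma_2\geq\cdots$, padded with zeros, put
$$
a(H)=\sum_i\log(1+\sigma_i^2),\qquad b(H)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}.
$$
We write $a_{k,s}(f)$ and $b_{k,s}(f)$ for their values at $H_{k,s}(f)$. By interlacing, both are non-decreasing in $k$ and $s$, and a perturbation of rank $R$ changes $b$ by at most $R$.

Separating the innovations before time $s$ from the others gives
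\begin{equation}\label{eq:split}
L_k(f)^{-1}g_{k,s}(\mathbf X)=(Z_s,\dots,Z_{s+k-1})^\top+H_{k,s}(Z_{s-1},\dots,Z_0)^\top.
\end{equation}
This vector has covariance $I+H_{k,s}H_{k,s}^\top$. Consequently
\begin{equation}\label{eq:lr}
\frac{dQ_{k,s}}{dQ_k}=\exp\Big(\frac{q_{k,s}-a_{k,s}}2\Big),
\end{equation}
where, with $\zeta=L_k(f)^{-1}x$,
$$
q_{k,s}(x)=\zeta^\top\big[I-(I+H_{k,s}H_{k,s}^\top)^{-1}\big]\zeta.
$$
The quadratic forms $q_{k,s}$ are non-negative and non-decreasing in $s$. Under $Q_k$ the vector $\zeta$ is standard normal, so
\begin{equation}\label{eq:moments}
E\,q_{k,s}=b_{k,s},\qquad\operatorname{Var}q_{k,s}\leq2b_{k,s}.
\end{equation}
The main work is to estimate $a$ and $b$.

\begin{proposition}\label{p:ab}
Fix $d\in\mathbb R$, $R$ and $K$, and let $k\to\infty$.
\begin{enumerate}
\item If $f=\psi\eta_d$ with $\psi\in\Psi(R,K)$, then $a_{k,k}(f)/\log k\to d^2$ and $b_{k,k}(f)/\log k\to\omega(d)$.
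\item If $f^{(k)}=\psi_k\eta_{d_k}$ with $\psi_k\in\Psi(R,K)$ and $d_k\to d$, then, uniformly in $1\leq s\leq k$,
\begin{align*}
a_{k,s}(f^{(k)})&\geq d^2\log s-o(\log k),\\
b_{k,s}(f^{(k)})&\leq\omega(d)\log s+o(\log k).
\end{align*}
\end{enumerate}
\end{proposition}

The following lemma removes the ARMA factor.

\begin{lemma}\label{l:arma}
Let $f$ be a real power series with $f_0\neq0$, and let $\psi\in\Psi(R,K)$. For all $k,s,N\in\mathbb N$,
\begin{align*}
b_{k,s}(\psi f)&\leq b_{k,s}(f)+R,\\
a_{k,s}(\psi f)&\leq(1+R/N)\,a_{k,s}(f)+(N+R)\log(3K^4).
\end{align*}
The same inequalities hold with $f$ and $\psi f$ interchanged.
\end{lemma}

\begin{proof}
Formula \eqref{eq:gf} gives two decompositions:
\begin{align*}
H_{k,s}(\psi f)&=H_{k,s}(f)+L_k(f)^{-1}H_{k,s}(\psi)L_s(f)^\top\\
&=L_k(\psi)^{-1}H_{k,s}(f)L_s(\psi)^\top+H_{k,s}(\psi).
\end{align*}
For $\psi=\theta/\phi$, the generating function of $H(\psi)$ is
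$$
\frac{\theta(v)\phi(u)-\phi(v)\theta(u)}{v-u}\cdot\frac1{\theta(u)\phi(v)}.
$$
The first factor is a polynomial of degree less than $R$ in $u$, so $H(\psi)$ has rank at most $R$. The first decomposition now yields the bound on $b$.

The operator norms of $L_k(\psi^{\pm1})$ are at most $K$ for every $k$. Up to the order of its columns, $(\psi_{i+j+1})_{i<k,j<s}$ is a submatrix of $L_{k+s}(\psi)$. Thus $\|H_{k,s}(\psi)\|\leq K^2$. Let $\sigma_i$ and $\sigma_i'$ be the singular values for $f$ and $\psi f$. The two decompositions give $\sigma'_{i+R}\leq\sigma_i$ and $\sigma_i'\leq K^2(\sigma_i+1)$. Put $\ell_i=\log(1+\sigma_i^2)$, and use the second bound for $i\leq N+R$ and the first for the remaining indices. We get
$$
a_{k,s}(\psi f)\leq\sum_{i\leq N+R}\big(\ell_i+\log(3K^4)\big)+\sum_{i>N}\ell_i.
$$
Each of the $R$ terms counted twice is at most $a_{k,s}(f)/N$, which proves the bound on $a$. The last assertion holds because $1/\psi\in\Psi(R,K)$.
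\end{proof}

We next recall some identities for Schur functions. A partition $\lambda$ has $|\lambda|$ boxes, of which $r=r(\lambda)$ lie on the diagonal. Its Frobenius coordinates $(j_1,\dots,j_r\,|\,i_1,\dots,i_r)$ are the arm and leg lengths of the diagonal hooks. They range over all pairs of strictly decreasing sequences of non-negative integers of equal length. The content $c(\square)$ of a box is its column index minus its row index, so the $p$-th diagonal hook has contents $-i_p,\dots,j_p$, once each. Let $S_\lambda(z)$ be the Schur function under the specialization which sends the complete symmetric functions to the $h_j(z)$. Then
\begin{gather}
S_{(j|i)}(z)=(-1)^i\sum_{l=0}^ih_l(-z)h_{i+j+1-l}(z),\qquad S_\lambda=\det\big(S_{(j_p|i_{p'})}\big)_{p,p'\leq r},\label{eq:giambelli}\\
S_\lambda(z)=\prod_{\square\in\lambda}\frac{z+c(\square)}{\operatorname{hook}(\square)},\label{eq:hook}\\
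\sum_{|\lambda|\leq N}|S_\lambda(z)|^2=\sum_{j=0}^Nh_j(|z|^2)=\prod_{j=1}^N\Big(1+\frac{|z|^2}j\Big).\label{eq:cauchy}
\end{gather}
Here $\operatorname{hook}(\square)$ is the hook length. These are the formula for hook shapes, Giambelli's formula, the hook-content formula and the Cauchy identity. See \citet[I.3, Examples 4 and 9, and I.(4.3)]{macdonald} and \citet[Section 1]{borodin}.

\begin{proof}[Proof of Proposition \ref{p:ab}]
Since $N$ in Lemma \ref{l:arma} is arbitrary, we may assume $\psi=\psi_k=1$. Write $\omega=\omega(d)$. By \eqref{eq:giambelli}, $H(\eta_z)_{ij}=(-1)^iS_{(j|i)}(z)$, and the minors of $H(\eta_z)$ are, up to sign, the numbers $S_\lambda(z)$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:F}
F_{k,s}(z,t):=\det\big(I+tH_{k,s}(\eta_z)H_{k,s}(\eta_z)^*\big)=\sum_{\lambda\subseteq k\times s}t^{r(\lambda)}|S_\lambda(z)|^2.
\end{equation}
The sum is over partitions with at most $k$ rows and at most $s$ columns. Note that $a_{k,s}(\eta_z)=\log F_{k,s}(z,1)$.

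\emph{Step 1: the estimates for $a$.} In this step $z$ is complex, and all bounds are uniform for $z$ in a bounded set. The logarithm of \eqref{eq:cauchy} is $|z|^2\log N+O(1)$. For $s\leq k$, every partition with $|\lambda|\leq s$ occurs in \eqref{eq:F}. Hence
$$
a_{k,s}(\eta_z)\geq|z|^2\log s-O(1).
$$

Partitions in the $k\times k$ square have at most $k^2$ boxes, so $a_{k,k}(\eta_z)\leq C\log k$ for $k\geq2$. To improve this, give each of them probability proportional to $|S_\lambda(z)|^2$. Differentiating \eqref{eq:F} at $t=1$ shows that the mean of $r(\lambda)$ is $b_{k,k}(\eta_z)\leq a_{k,k}(\eta_z)\leq C\log k$. Since $|\lambda|\leq2k\,r(\lambda)$, at least half of the probability lies on $|\lambda|\leq4Ck\log k$. Applying \eqref{eq:cauchy} once more, we obtain
\begin{equation}\label{eq:a}
\log F_{k,k}(z,1)=|z|^2\log k+O(\log\log k).
\end{equation}
This proves both assertions about $a$.

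\emph{Step 2: the estimate for $b_{k,k}$.} The idea is that giving $z$ an imaginary part has nearly the same effect in \eqref{eq:F} as increasing $t$. For $t\geq1$ and $0\leq x\leq1$ we have $x\log t\leq\log(1+(t-1)x)\leq(t-1)x$. Summing over $x=\sigma_i^2/(1+\sigma_i^2)$ gives, for real $d'$,
\begin{equation}\label{eq:sandwich}
b_{k,k}(\eta_{d'})\log t\leq\log\frac{F_{k,k}(d',t)}{F_{k,k}(d',1)}\leq(t-1)\,b_{k,k}(\eta_{d'}).
\end{equation}

Suppose that $d\notin\mathbb Z$, and let $y>0$. Since $\sum_{c\in\mathbb Z}(d+c)^{-2}=1/\omega$,
$$
t(y):=\prod_{c\in\mathbb Z}\Big(1+\frac{y^2}{(d+c)^2}\Big)=1+\frac{y^2}\omega+O(y^4)\qquad\text{as }y\to0.
$$
Splitting the product \eqref{eq:hook} into diagonal hooks shows that
$$
|S_\lambda(d+\mathrm iy)|^2\leq t(y)^{r(\lambda)}S_\lambda(d)^2.
$$
Thus $F_{k,k}(d+\mathrm iy,1)\leq F_{k,k}(d,t(y))$. By \eqref{eq:a} and \eqref{eq:sandwich},
$$
\liminf_{k\to\infty}\frac{b_{k,k}(\eta_d)}{\log k}\geq\frac{y^2}{t(y)-1}.
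$$
Letting $y\to0$ gives the lower bound $\omega$. For $d\in\mathbb Z$ this bound is trivial, as $\omega=0$.

For the upper bound, fix $\epsilon>0$. We can choose $y>0$, $\tau>1$ and $M\in\mathbb N$ so that
$$
\frac{y^2}{\log\tau}<\omega+\epsilon,\qquad\prod_{|c|\leq M}\big((d+c)^2+y^2\big)>\tau\prod_{|c|\leq M}(d+c)^2.
$$
Indeed, if $d\notin\mathbb Z$, take $y$ small, $\tau$ slightly below $t(y)$, and $M$ large. If $d\in\mathbb Z$, the last product vanishes for $M\geq|d|$, and $\tau$ may be as large as we wish. The second inequality persists when $d$ is replaced by any $d'$ in some bounded neighbourhood $\mathcal U$ of $d$.

The arm lengths of the diagonal hooks are distinct, and so are the leg lengths. Hence all but at most $2M$ of these hooks contain every content from $-M$ to $M$. By \eqref{eq:hook},
$$
|S_\lambda(d'+\mathrm iy)|^2\geq\tau^{r(\lambda)-2M}S_\lambda(d')^2,\qquad d'\in\mathcal U.
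$$
So $F_{k,k}(d',\tau)\leq\tau^{2M}F_{k,k}(d'+\mathrm iy,1)$. Now \eqref{eq:a} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:b}
b_{k,k}(\eta_{d'})\leq(\omega+\epsilon)\log k+C,\qquad k\geq1,\ d'\in\mathcal U.
\end{equation}
Here and in Step 3, $C$ denotes constants depending only on $d$ and $\epsilon$. Part (1) follows.

\emph{Step 3: the estimate for $b_{k,s}$.} Let $d'\in\mathcal U$ and $l=\lceil s^{1+\epsilon}\rceil$. Split $H=H_{k,s}(\eta_{d'})$ into the block $H_1$ of rows $i<l$ and the possibly empty block $H_2$ of rows $i\geq l$. As $H^\top H=H_1^\top H_1+H_2^\top H_2$,
$$
b(H)=\sum_{p=1}^2\operatorname{tr}\big[H_p^\top H_p(I+H^\top H)^{-1}\big]\leq b(H_1)+b(H_2).
$$
We have $b(H_1)\leq b_{l,l}(\eta_{d'})$, and we claim that $b(H_2)\leq C$. By \eqref{eq:hook},
\begin{equation}\label{eq:entries}
H_{ij}=\frac{\mu_i\nu_j}{i+j+1},\qquad\mu_i=\prod_{c=1}^i\Big(1-\frac{d'}c\Big),\quad\nu_j=d'\prod_{c=1}^j\Big(1+\frac{d'}c\Big).
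\end{equation}
In the block $H_2$ we have $|\mu_i\nu_j|\leq C(i+1)^C$ and $j/(i+1)\leq(i+1)^{-\epsilon/(1+\epsilon)}$. Use the identity
$$
\frac1{i+j+1}=\sum_{p=0}^{J-1}\frac{(-j)^p}{(i+1)^{p+1}}+\frac1{i+j+1}\Big(\frac{-j}{i+1}\Big)^J
$$
with a large $J$ depending only on $d$ and $\epsilon$. It expresses $H_2$ as a matrix of rank at most $J$ plus a matrix $H_3$ whose entries in row $i$ are bounded by $C(i+1)^{-2}$. Row $i$ has $s\leq i$ entries, so the sum of the squared entries of $H_3$ is at most $C$. That sum bounds $b(H_3)$, which proves the claim. With \eqref{eq:b} we conclude that
$$
b_{k,s}(\eta_{d'})\leq(1+\epsilon)(\omega+\epsilon)\log s+C.
$$
Since $\epsilon$ is arbitrary, part (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $Q$ be the law of $\mathbf X$, let $f=\psi\eta_d$ be its filter, and write $\gamma=\gamma(d)$ and $\omega=\omega(d)$.

\emph{The lower bound.} Put $s_0=\lfloor n/2\rfloor$. Keep either the term $s=0$ or the terms $s\geq s_0$ in $\bar Q_{n,n}$. By \eqref{eq:lr} and monotonicity,
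$$
\frac{d\bar Q_{n,n}}{dQ_n}\geq\max\Big\{\frac1n,\ \frac12\exp\Big(\frac{q_{n,s_0}-a_{n,n}}2\Big)\Big\}.
$$
Since $b_{s_0,s_0}\leq b_{n,s_0}\leq b_{n,n}$, Proposition \ref{p:ab}(1) and \eqref{eq:moments} show that $q_{n,s_0}/\log n\to\omega$ in probability. Also $a_{n,n}/\log n\to d^2$. For each $\epsilon>0$, the density is therefore at least $n^{-\gamma-\epsilon}$ outside an event of $Q_n$-probability $\delta_n\to0$. By Lemma \ref{l:period}, every test with sample size $n$ satisfies
\begin{equation}\label{eq:lower}
\text{size}\geq\tfrac12\,n^{-\gamma-\epsilon}(\text{power}-\delta_n).
\end{equation}
This proves (1).

\emph{Construction of $p_n$.} Put $p_n=1$ for $n\leq4$. Otherwise let $k=m=\lceil n/2\rceil$, so that $k+m-1\leq n$. Let $\Theta_k$ be the set of filters $\eta_{d'}\theta'/\phi'$ with the following properties. The polynomials $\theta'$ and $\phi'$ have degree at most $\log\log k$ and no zeros in the closed unit disc. Their coefficients, and $d'$, belong to $(\log k)^{-2}\mathbb Z\cap[-\log k,\log k]$. Then $\log|\Theta_k|=O((\log\log k)^2)$, so $|\Theta_k|=k^{o(1)}$.

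Let $\Delta=(\log k)^{3/4}$. For $f'\in\Theta_k$ and $j=2,3,4$, define the symmetric convex set
$$
B_j(f')=\{x\in\mathbb R^k:q_{k,s}(x)\leq b_{k,s}+j\Delta\ \text{ for all }1\leq s<k\},
$$
where $q_{k,s}$ and $b_{k,s}$ are computed from $f'$. In the notation of \eqref{eq:pB}, set
$$
p_n=\min\Big\{1,\ |\Theta_k|\min_{f'\in\Theta_k}p_{B_3(f')}\Big\}.
$$
By the union bound, $p_n$ is a p-value. It involves no parameter of $\mathbf X$.

\emph{Estimates at a nearby filter.} Round the parameters of $f$ to the grid. For large $k$ this gives a filter $f'=\psi_k\eta_{d_k}\in\Theta_k$, to which Proposition \ref{p:ab}(2) applies. Let $Q'$ be the law of the series with filter $f'$. From now on $a_{k,s}$, $b_{k,s}$, $q_{k,s}$ and $B_j$ refer to $f'$. In particular $b_{k,s}=O(\log k)$.

Group the indices $s$ according to the integer part of $b_{k,s}/\Delta$. There are $O(\log k/\Delta)$ groups. At the largest index of a group, \eqref{eq:moments} and Chebyshev's inequality give $q_{k,s}\leq b_{k,s}+\Delta$, except with $Q'_k$-probability $O(\log k/\Delta^2)$. By monotonicity this implies $q_{k,s}\leq b_{k,s}+2\Delta$ throughout the group. Hence
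\begin{equation}\label{eq:likely}
Q'_k(B_2)\geq1-O\big((\log k)^{-1/4}\big).
\end{equation}
On the other hand, \eqref{eq:lr} and Proposition \ref{p:ab}(2) give, uniformly in $1\leq s<k$,
$$
Q'_{k,s}(B_4)\leq\exp\Big(\frac{b_{k,s}-a_{k,s}}2+2\Delta\Big)\leq k^{o(1)}s^{-(d^2-\omega)/2}.
$$
Averaging over $s$, and bounding the term $s=0$ by one, yields
\begin{equation}\label{eq:rare}
\bar Q'_{k,k}(B_4)\leq k^{-\gamma+o(1)}.
\end{equation}

\emph{Transfer to the true filter.} Since $\eta_\delta(u)=\exp(\delta\sum_{j\geq1}u^j/j)$, we have $\|L_{2k}(\eta_\delta)\|\leq\exp(|\delta|\sum_{j<2k}1/j)$. Both $|d-d_k|$ and $\sup_{|u|\leq1}|\psi/\psi_k-1|$ are $O((\log k)^{-2})$. Therefore $L_{2k}(f/f')$ and its inverse have norm at most $\rho=1+O(1/\log k)$. The covariance matrices $\Sigma=L_{2k}(f)L_{2k}(f)^\top$ and $\Sigma'=L_{2k}(f')L_{2k}(f')^\top$ thus satisfy
$$
\rho^{-2}\Sigma'\leq\Sigma\leq\rho^2\Sigma'
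$$
in the positive semidefinite order, and so do their principal submatrices. Moreover $\rho B_2\subseteq B_3$ and $\rho B_3\subseteq B_4$ for large $k$, because $(\rho^2-1)(b_{k,s}+3\Delta)=O(1)$.

By the inequality of \cite{anderson}, the probability of a symmetric convex set under a centred Gaussian law does not increase when the covariance increases. Hence
\begin{align*}
Q_k(B_3)&\geq Q'_k(\rho^{-1}B_3)\geq Q'_k(B_2),\\
Q_{k,s}(B_3)&\leq Q'_{k,s}(\rho B_3)\leq Q'_{k,s}(B_4).
\end{align*}
Combining these with \eqref{eq:likely}, \eqref{eq:rare} and Markov's inequality, we find for each $\epsilon>0$ that
$$
Q\big(p_{B_3}>k^{-\gamma+\epsilon}\big)\leq1-Q_k(B_3)+k^{\gamma-\epsilon}\,\bar Q_{k,k}(B_3)\longrightarrow0.
$$
As $|\Theta_k|=k^{o(1)}$, it follows that $Q(p_n>n^{-\gamma+2\epsilon})\to0$. Finally, \eqref{eq:lower} applied to the test which rejects when $p_n\leq n^{-\gamma-2\epsilon}$ shows that $Q(p_n\leq n^{-\gamma-2\epsilon})\to0$. This proves (2).
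\end{proof}

We end with individual paths. Example 4.5 of \cite{shen} concerns sequences of tests whose limiting rejection rate, over samples of growing length, is almost surely at most $\alpha$ under every stationary process. It asserts the same bound along every path in $A$, for all starting points outside a set of density zero. The next result contradicts this with $\alpha=0$, even for closed critical regions.

\begin{corollary}
Let $\mathbf X$ be the series of Definition \ref{d:arfima} with filter $\eta_d$, where $0<d<1/2$. There are non-randomized tests $T_n$, with closed critical regions and sizes tending to zero, such that:
\begin{enumerate}
\item for every stationary process $\mathbf Y$, almost surely $T_n(g_n(\mathbf Y))=0$ for all large $n$;
\item almost surely, $\mathbf X\in A$ and, for every starting point $s\geq0$, we have $T_n(g_{n,s}(\mathbf X))=1$ for all large $n$.
\end{enumerate}
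\end{corollary}

\begin{proof}
Since $\gamma(d)>0$, Theorem \ref{t:main} gives $n_1<n_2<\cdots$ with $Q(p_{n_j}\leq2^{-j})>1-2^{-j}$. By inner regularity there are closed sets $C_j\subseteq\{p_{n_j}\leq2^{-j}\}$ with $Q_{n_j}(C_j)\geq1-2^{-j}$. Let $T_n=0$ for $n<n_1$. For $n_j\leq n<n_{j+1}$, let $T_n$ reject when the first $n_j$ observations fall in $C_j$. This test has size at most $2^{-j}$. The Borel--Cantelli lemma and Proposition \ref{p:A} give (1), and also (2) for $s=0$.

For $s\geq1$, formula \eqref{eq:split} represents the shifted series as the filter $\eta_d$ applied to $(Z_s,Z_{s+1},\dots)$ plus an independent linear combination of the first $s$ columns of $H(\eta_d)$. These columns are square summable by \eqref{eq:entries}, because $0<\mu_i\leq1$. By the Cameron--Martin theorem, the law of the shifted series is absolutely continuous with respect to $Q$. The almost sure statement for $s=0$ therefore holds for each $s$, and hence for all $s$ simultaneously.
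\end{proof}

\begin{thebibliography}{}

\bibitem[Anderson(1955)]{anderson}{\sc Anderson, T.W.} (1955): The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the American Mathematical Society}, 6, 170--176.

\bibitem[Bandi and Corradi(2014)]{bandi}{\sc Bandi, F.M. and Corradi, V.} (2014): Nonparametric nonstationarity tests. {\em Econometric Theory}, 30, 127--149.

\bibitem[Borodin and Olshanski(2005)]{borodin}{\sc Borodin, A. and Olshanski, G.} (2005): Random partitions and the gamma kernel. {\em Advances in Mathematics}, 194, 141--202.

\bibitem[Cochrane(1991)]{cochrane}{\sc Cochrane, J.H.} (1991): A critique of the application of unit root tests. {\em Journal of Economic Dynamics and Control}, 15, 275--284.

\bibitem[Fisher and Hartwig(1968)]{fisher}{\sc Fisher, M.E. and Hartwig, R.E.} (1968): Toeplitz determinants: some applications, theorems, and conjectures. {\em Advances in Chemical Physics}, 15, 333--353.

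\bibitem[Hajian and Kakutani(1964)]{hajian}{\sc Hajian, A.B. and Kakutani, S.} (1964): Weakly wandering sets and invariant measures. {\em Transactions of the American Mathematical Society}, 110, 136--151.

\bibitem[Harris(2020)]{harris}{\sc Harris, K.D.} (2020): A shift test for independence in generic time series. arXiv:2012.06862.

\bibitem[Kryloff and Bogoliouboff(1937)]{krylov}{\sc Kryloff, N. and Bogoliouboff, N.} (1937): La th\'eorie g\'en\'erale de la mesure dans son application \`a l'\'etude des syst\`emes dynamiques de la m\'ecanique non lin\'eaire. {\em Annals of Mathematics}, 38, 65--113.

\bibitem[Kwiatkowski et al.(1992)]{kpss}{\sc Kwiatkowski, D., Phillips, P.C.B., Schmidt, P. and Shin, Y.} (1992): Testing the null hypothesis of stationarity against the alternative of a unit root. {\em Journal of Econometrics}, 54, 159--178.

\bibitem[Macdonald(1995)]{macdonald}{\sc Macdonald, I.G.} (1995): {\em Symmetric Functions and Hall Polynomials}, 2nd edition. Oxford University Press.

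\bibitem[Marinucci and Robinson(1999)]{marinucci}{\sc Marinucci, D. and Robinson, P.M.} (1999): Alternative forms of fractional Brownian motion. {\em Journal of Statistical Planning and Inference}, 80, 111--122.

\bibitem[M\"uller(2008)]{muller}{\sc M\"uller, U.K.} (2008): The impossibility of consistent discrimination between I(0) and I(1) processes. {\em Econometric Theory}, 24, 616--630.

\bibitem[Ould Haye and Philippe(2026)]{ouldhaye}{\sc Ould Haye, M. and Philippe, A.} (2026): From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.

\bibitem[Picard(2011)]{picard}{\sc Picard, J.} (2011): Representation formulae for the fractional Brownian motion. In {\em S\'eminaire de Probabilit\'es XLIII}, Springer, 3--70. Numbering as in arXiv:0912.3168.

\bibitem[Shen and Wirjanto(2015)]{shen}{\sc Shen, Y. and Wirjanto, T.S.} (2015): Stationarity as a path property with applications in time series analysis. arXiv:1505.01163.

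\end{thebibliography}
\end{document}
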